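\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\numberwithin{equation}{section}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\hP}{\hat{P}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\erfc}{erfc}

\begin{document}

\title[Sharp asymptotics for controlled RW]{Sharp asymptotics for controlled random walk with a target site}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{random walk, stochastic control, Barenblatt equation}
\subjclass[2020]{Primary: 60G50; Secondary: 93E20, 35K55}

\begin{abstract}
A simple random walk on $\ZZ^d$ is allowed to stand still, but must move at least once in every $m$ time steps, and the aim is to be at the origin at time $n$. For each $d\geq 1$ we find the optimal success probability up to a factor which tends to 1 as $m\to\infty$, uniformly in $n\geq m$. For all $n \geq m\geq 2$ it is comparable to $(m/n)^{\lambda_d(m)}$, with constants depending only on $d$, where $\lambda_d(m)$ is the anomalous exponent of the Barenblatt equation. This makes the sufficient conditions of Alexander exact. For $d=1$ the probability tends to 1 if and only if $m\gg(\log n)^2$, and we find its limit when $m\sim a(\log n)^2$. For $d=2$ and $m=n^{\ep+o(1)}$, $0<\ep\leq 1$, it tends to $e^{1-1/\ep}$.
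\end{abstract}

\maketitle

\section{Introduction.}
Fix integers $d\geq 1$ and $n\geq m\geq 2$. We study a process $\{W_i, 0\leq i\leq n\}$ on $\ZZ^d$, started at $W_0=0$, which at each time either stands still or takes an independent step of symmetric simple random walk (SSRW). A \emph{strategy} makes this choice on the basis of the trajectory so far, and it is \emph{admissible} if the walker never stands still at $m$ consecutive times. Our object is
\[
  \hP_m(W_n=0)=\sup P(W_n=0),
\]
the supremum being over admissible strategies. Below, $C,c,C_1,\dots$ are positive constants which depend only on $d$ unless we say otherwise. We write $a\sim a'$ if $a/a'\to1$, and $a\asymp a'$ if $a/a'$ stays between two positive constants.

The problem is due to Alexander \cite{Al13}, who let $m=m_n$ and asked when the optimal probability tends to 1, and when it stays away from 0. He proved that the first happens for $d=1$ if $m_n\gg(\log n)^{2+\gamma}$ for some $\gamma>0$, and that the second happens for $d=2$ if $m_n\gg n^\ep$ for some $\ep>0$. We answer both questions completely, by finding the asymptotics of $\hP_m(W_n=0)$ in every dimension, with no condition linking $m$ and $n$.

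There is one evident obstruction to success. Let $\{Y_j\}$ be SSRW from 0 and let
\[
  q(k)=P(Y_j=0\text{ for some }j\geq k).
\]
The walker takes at least $\lfloor n/m\rfloor$ steps, so $\hP_m(W_n=0)\leq q(\lfloor n/m\rfloor)$. For $d=1,2$ this says nothing, as $q\equiv1$. The other obstruction is that the walker cannot move arbitrarily fast, so an excursion from 0 may outlast the time available. Its cost turns out to be a small power of $m/n$, which we now define. Put
\[
  b=\frac d2,\qquad \lambda_*=\max(b-1,0).
\]
For $\lambda\in(\lambda_*,b)$ let $\nu=\lambda+1-b\in(0,1)$ and
\begin{align*}
  F(z)&=\frac{\Gamma(b)}{\Gamma(\lambda)\Gamma(1-\nu)}\int_0^1e^{-zu}u^{\lambda-1}(1-u)^{-\nu}\,du,\\
  H(z)&=\int_1^\infty e^{-zu}u^{\lambda-1}(u-1)^{-\nu}\,du.
\end{align*}
Let $\alpha_0$ be the positive root of $\sum_{k\geq1}\alpha_0^k/((2k-1)k!)=1$, let
\[
  c_*=\sqrt{\alpha_0/\pi}\approx0.521,
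\]
and let $\gamma_E$ be Euler's constant.

\begin{theorem}\label{exponent}
The functions $z^\lambda F(z)$ and $z^\lambda H(z)$ have unique critical points $\alpha(\lambda)$ and $\beta(\lambda)$ in $(0,\infty)$. For each $m\geq2$ the equation $\alpha(\lambda)=m\beta(\lambda)$ has a unique solution $\lambda_d(m)\in(\lambda_*,b)$. This solution decreases in $m$, and as $m\to\infty$,
\begin{gather*}
  \lambda_1(m)\sim\frac{c_*}{\sqrt m},\qquad
  \frac1{\lambda_2(m)}=\log m-\log\log\log m-\gamma_E+o(1),\\
  \lambda_d(m)-\lambda_*\sim\frac1{\Gamma(b-1)}\left(\frac{(b-1)\log m}{m}\right)^{b-1}\quad(d\geq3).
\end{gather*}
\end{theorem}

Our main result is the following.

\begin{theorem}\label{main}
For every $d\geq1$,
\begin{equation}\label{ratio}
  \lim_{m\to\infty}\ \sup_{n\geq m}\left|\frac{\hP_m(W_n=0)}{q(\lfloor n/m\rfloor)\,(m/n)^{\lambda_d(m)-\lambda_*}}-1\right|=0.
\end{equation}
Moreover, with constants depending only on $d$,
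\begin{equation}\label{twosided}
  c\left(\frac mn\right)^{\lambda_d(m)}\leq\hP_m(W_n=0)\leq C\left(\frac mn\right)^{\lambda_d(m)}\quad\text{for all }n\geq m\geq2.
\end{equation}
\end{theorem}

For $d=1,2$ the denominator in \eqref{ratio} is simply $(m/n)^{\lambda_d(m)}$. Since \eqref{ratio} controls a ratio, it remains informative when the probability is very small. It also gives the exact thresholds.

\begin{corollary}\label{thresholds}
Let $2\leq m_n\leq n$, write $\hP_n^*=\hP_{m_n}(W_n=0)$, and let $n\to\infty$.

(i) For $d=1$,
\[
  \hP_n^*=\exp\left(-\frac{c_*\log n}{\sqrt{m_n}}\right)+o(1).
\]
Thus $\hP_n^*\to1$ if and only if $m_n/(\log n)^2\to\infty$, and $\liminf\hP_n^*>0$ if and only if $\liminf m_n/(\log n)^2>0$.

(ii) For $d=2$,
\[
  \hP_n^*=\exp\left(1-\frac{\log n}{\log m_n}\right)+o(1).
\]
Thus $\hP_n^*\to1$ if and only if $m_n=n^{1-o(1)}$, and $\liminf\hP_n^*>0$ if and only if $m_n\gg n^\ep$ for some $\ep>0$.

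(iii) For $d\geq3$, $\liminf\hP_n^*>0$ if and only if $\liminf m_n/n>0$. Further, $\hP_n^*\asymp(m_n/n)^{d/2-1}$ if and only if
\[
  \liminf_n\frac{m_n}{(\log n)^{2/(d-2)}\log\log n}>0.
\]
\end{corollary}

\begin{remark}
The closest later work concerns martingales whose conditional variance is controlled within a \emph{fixed} range. Gurel-Gurevich, Peres and Zeitouni \cite{GPZ14} gave polynomial upper and lower bounds for a lazy version of the problem on $\ZZ$, and showed that the exponent tends to 0 as the permitted laziness increases. Armstrong and Zeitouni \cite{AZ16} showed that for uniformly elliptic controlled martingales, the optimal probability of ending in a fixed, sufficiently large ball is comparable to a power of $n$, the exponent being that of the continuum problem. Their constants depend on the ellipticity ratio, which here corresponds to $1/m$, so their result does not apply when $m=m_n\to\infty$.

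We take from \cite{AZ16} the idea of perturbing a self-similar solution into sub- and supersolutions of the dynamic programming equation. What is new here is a perturbation which works uniformly in $m$ (Lemma \ref{compare}), together with a matching to hitting probabilities of SSRW (Lemma \ref{layer}) which identifies the constant factor.
\end{remark}

\begin{remark}
The continuum form of our problem is Barenblatt's equation of elasto-plastic filtration,
\begin{equation}\label{baren}
  \partial_tu=\max\left(\frac{\Delta u}{2d},\frac{\Delta u}{2dm}\right),
\end{equation}
and $\lambda_d(m)$ is the decay exponent of its positive self-similar solution. The construction of this solution by matching confluent hypergeometric functions goes back to Barenblatt and Sivashinskii \cite{BS69}. For existence, uniqueness and monotonicity of the exponent see Kamin, Peletier and V\'azquez \cite{KPV91}, and for more general equations see \cite{AT10}. Those parts of Theorem \ref{exponent} are not new; we include proofs because we need the formulas. A game with controlled holding times, converging to an equation of this type in a bounded domain, appears in \cite{PQR25}.

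For $d=1$ the control problem for diffusions was studied by McNamara \cite{Mc85}. His numerical evidence, reported in \cite{Al13}, was that the exponent is roughly proportional to the ratio of the extreme diffusion coefficients. As a ratio of standard deviations this is $m^{-1/2}$, in agreement with Theorem \ref{exponent}. We note that the order $m^{-1/2}$ is incompatible with the lower bound of order $m^{-1/4-\delta}$ stated for the same one-dimensional exponent in \cite[(1.11)]{AZ16}. No result of that paper is used below.
\end{remark}

\section{Proof of Theorem \ref{exponent}}
Write
\[
  \mL\phi=z\phi''+b\phi',\qquad\mD\phi=z\phi'+\lambda\phi.
\]
Let $\phi$ be $F$ or $H$. Integrating the $u$-derivative of $e^{-zu}u^\lambda|1-u|^{1-\nu}$ over $(0,1)$ or $(1,\infty)$ gives
\begin{equation}\label{ode}
  \mL\phi+\mD\phi=0.
\end{equation}
It follows that $g=\mD\phi$ satisfies
\begin{equation}\label{gode}
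  (e^zg)'=\nu e^z\phi'<0,\qquad(z^be^zg')'=-(\lambda+1)z^{b-1}e^zg.
\end{equation}
Since $(z^\lambda\phi)'=z^{\lambda-1}g$, the critical points in question are the zeros of $g$. By \eqref{gode} there is at most one, and there $g$ passes from positive to negative with $g'<0$.

In terms of Kummer's function, $F(z)=M(\lambda,b,-z)$ and $\mD F(z)=\lambda M(\lambda+1,b,-z)=\lambda e^{-z}M(-\nu,b,z)$. That is,
\begin{equation}\label{series}
  \mD F(z)=\lambda e^{-z}\left(1-\nu\sum_{k\geq1}\frac{(1-\nu)_{k-1}}{(b)_k\,k!}z^k\right),
\end{equation}
where $(a)_k=a(a+1)\cdots(a+k-1)$. So $\alpha$ exists. For $H$, the substitution $u=1+v/y$ gives
\begin{equation}\label{Jdef}
  (-1)^kH^{(k)}(y)=y^{1-b-k}J_k(y),\qquad J_k(y)=e^{-y}\int_0^\infty e^{-v}(v+y)^{\lambda+k-1}v^{-\nu}\,dv.
\end{equation}
Write $J=J_1$. For $\lambda\leq\lambda'<b$ and $k=1,2,3$ we have
\begin{equation}\label{Jbounds}
  J(y)\geq\Gamma(b)e^{-y},\qquad J_k(y)\leq C(\lambda')(1+y)^{b+2}e^{-y}.
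\end{equation}
As $H(y)=\int_y^\infty u^{-b}J(u)\,du$ and $\lambda>\lambda_*$, the function $y^\lambda H(y)$ tends to 0 at both 0 and $\infty$. So $\beta$ exists. Both $\alpha$ and $\beta$ are continuous in $\lambda$, being unique points of sign change.

Next let $\lambda'<\lambda''$, with corresponding functions $g_1,g_2$, and put $R=z^be^z(g_1'g_2-g_1g_2')$. By \eqref{gode},
\[
  R'=(\lambda''-\lambda')z^{b-1}e^zg_1g_2.
\]
Take $\phi=F$. If $\alpha(\lambda'')\geq\alpha(\lambda')$, then $R$ increases strictly on $(0,\alpha(\lambda'))$, although $R(0)=0$ and $R(\alpha(\lambda'))\leq0$. Take $\phi=H$. If $\beta(\lambda'')\leq\beta(\lambda')$, then $R$ increases strictly on $(\beta(\lambda'),\infty)$, although $R(\beta(\lambda'))\geq0$ and $R(\infty)=0$. Both are impossible, so $\alpha$ is strictly decreasing and $\beta$ is strictly increasing. As $\lambda\uparrow b$ we have $\nu\uparrow1$, and both $\mD F(z)$ and $(1-\nu)\mD H(z)$ converge to $(b-z)e^{-z}$. Hence $\alpha,\beta\to b$, and in particular
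\begin{equation}\label{order}
  \beta<b<\alpha.
\end{equation}

Now let $\lambda\downarrow\lambda_*$. By dominated convergence, locally uniformly on $[0,\infty)$,
\begin{equation}\label{Jlimit}
  J(y)\to\sqrt\pi\,e^{-y}\quad(d=1),\qquad J(y)\to\int_y^\infty e^{-v}v^{b-1}\,dv\quad(d\geq2).
\end{equation}
Suppose $d=1$. Then $\nu\to1/2$, and \eqref{series} gives $\alpha\to\alpha_0$. With $\erfc(r)=2\pi^{-1/2}\int_r^\infty e^{-u^2}du$, it follows from \eqref{Jbounds} and \eqref{Jlimit} that
\begin{equation}\label{Hlimit}
  H(y)\to\pi\erfc(\sqrt y)\quad\text{uniformly on }[0,\infty).
\end{equation}
The equation for $\beta$ reads $\beta^{1/2}J(\beta)=\lambda H(\beta)$. By \eqref{Jbounds} and \eqref{order} this forces $\beta\to0$, and therefore
\begin{equation}\label{d1}
  \alpha\to\alpha_0,\qquad\beta\sim\pi\lambda^2\qquad(d=1).
\end{equation}

Suppose $d\geq2$, so $\nu\to0$. For $\nu\leq1/2$ the ratio $(1-\nu)_{k-1}/(b)_k$ lies between $ck^{-b-1}$ and $C$. The sum in \eqref{series} is thus between $cz^{-b-1}e^z$ and $Ce^z$ for $z\geq1$, and so
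\begin{equation}\label{alpha}
  \alpha\sim\log(1/\nu)\qquad(d\geq2).
\end{equation}
By \eqref{ode} we have $\mD H=y^{1-b}J'$, so $J'(\beta)=0$. With $\chi(v)=v^\lambda e^{-v}$, an integration by parts gives
\[
  0=\int_0^\infty\chi'(v+\beta)v^{-\nu}\,dv=\nu\int_0^\infty\big(\chi(v+\beta)-\chi(\beta)\big)v^{-\nu-1}\,dv.
\]
Split the last integral at $v=\beta$ and use $|\chi'|\leq C(\lambda+\beta)\beta^{\lambda-1}$ on $[\beta,2\beta]$. Since $\lambda-\nu=b-1$, the result is
\[
  \beta^{b-1}\big(1+O(\nu(\lambda+\beta))\big)=\nu\int_\beta^\infty e^{-v}\left(1+\frac\beta v\right)^\lambda v^{b-2}\,dv.
\]
This forces $\beta\to0$. For $d\geq3$ the integral then tends to $\Gamma(b-1)$. For $d=2$ we have $\lambda=\nu$ and $0\leq(1+\beta/v)^\nu-1\leq\nu\beta/v$, so the integral is $\int_\beta^\infty e^{-v}v^{-1}dv+O(\nu)=\log(1/\beta)-\gamma_E+o(1)$. Thus
\begin{equation}\label{beta}
  \frac1\nu=\log\frac1\beta-\gamma_E+o(1)\quad(d=2),\qquad\beta^{b-1}\sim\Gamma(b-1)\,\nu\quad(d\geq3).
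\end{equation}

In every dimension, then, $\alpha/\beta$ decreases continuously and strictly from $\infty$ to 1 on $(\lambda_*,b)$. So $\lambda_d(m)$ exists, is unique, and decreases to $\lambda_*$. It remains to substitute $\beta=\alpha/m$. For $d=1$, \eqref{d1} gives the stated formula at once. For $d=2$, \eqref{alpha} and \eqref{beta} give first $1/\nu\sim\log m$, then $\alpha\sim\log\log m$, and then the stated expansion. For $d\geq3$ they give $\alpha\sim\log(1/\nu)\sim(b-1)\log m$, and then the stated formula. This proves Theorem \ref{exponent}.

\section{Proof of Theorem \ref{main}}
From now on $\lambda=\lambda_d(m)$, and $\nu,\alpha,\beta,F,H$ take the corresponding values. Section 2 shows that for all $m\geq2$,
\begin{equation}\label{uniform}
  \nu\leq1-c,\qquad\beta<b<\alpha,\qquad(1+\alpha)^\nu\leq C.
\end{equation}

Let $V(x,t)$ be the optimal probability of ending at 0 for a walker who has just arrived at $x$ and has $t$ time steps left. Thus $\hP_m(W_n=0)=V(0,n)$. Let $\Pi$ be the transition operator of SSRW, acting on the variable $x$. Optimizing over the time of the next step, we get
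\begin{equation}\label{dpp}
  V(x,t)=\max_{1\leq j\leq m}\Pi V(x,t-j),\qquad t\geq m.
\end{equation}
We write $P_x,E_x$ for SSRW started at $x$, and
\[
  h_{k,l}(x)=P_x(Y_j=0\text{ for some }j\in[k,l]).
\]

\begin{lemma}\label{simple}
If $t\geq m$ and $k=\lfloor t/m\rfloor$, then $h_{k,k+m-1}(x)\leq V(x,t)\leq h_{k,t}(x)$.
\end{lemma}

\begin{proof}
The successive steps of the walker form an SSRW, and between $k$ and $t$ of them are taken. This gives the upper bound. For the lower bound, write $t=km+r$. Take the first step at time $r+1$ and the next $k-1$ steps at intervals of $m$, which leaves exactly $m-1$ time steps. Then move without pause until the walker is at 0, and stand still from then on.
\end{proof}

For $t/m$ bounded these estimates are already sharp at $x=0$. For larger $t$ we compare $V$ with a solution of \eqref{baren}.

\subsection*{The profile}
For $x\in\RR^d$ and $s>0$ we use throughout the variables
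\[
  z=\frac{b|x|^2}{s},\qquad y=\frac zm,
\]
where $s$ will be $t/m$. Define
\[
  f(z)=\begin{cases}F(z),&z\leq\alpha,\\ F(\alpha)H(z/m)/H(\beta),&z\geq\alpha,\end{cases}
  \qquad U(x,s)=s^{-\lambda}f(z).
\]
Then $f(0)=1$. By \eqref{ode}, $\mL f=-\mD f\leq0$ on $[0,\alpha]$ and $\mL f=-\mD f/m\geq0$ on $[\alpha,\infty)$. Since $\alpha=m\beta$, both pieces have $\mD f=\mL f=0$ at $\alpha$. So $f$ is $C^2$, and $f''$ is locally Lipschitz. For $\theta\in[1/m,1]$ let
\[
  \mG_\theta=\frac1{2d}\Delta-\theta\,\partial_s.
\]
For any $\mu$ and $\phi$,
\begin{equation}\label{radial}
  \mG_\theta\big(s^{-\mu}\phi(z)\big)=s^{-\mu-1}\big(\mL\phi+\theta(\mu\phi+z\phi')\big).
\end{equation}
Therefore
\begin{equation}\label{hjb}
  \mG_\theta U\leq0\text{ for all }\theta,\qquad\mG_1U=0\text{ if }z\leq\alpha,\qquad\mG_{1/m}U=0\text{ if }z\geq\alpha.
\end{equation}

All errors will be measured by the weights
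\[
  w(z)=\frac{\lambda}{(1+\sqrt{1+z})^{d}\,(1+y)^2},\qquad\psi(z)=\int_z^\infty w(u)\,du.
\]
Direct computation gives
\begin{equation}\label{wlog}
  -\frac{zw'}{w}=b-\frac b{\sqrt{1+z}}+\frac{2y}{1+y},
\end{equation}
as well as $|w^{(k)}|\leq C(1+z)^{-k}w$ for $k=1,2$, and
\begin{equation}\label{wpsi}
  \lambda(1+z)^{1-b}(1+y)^{-2}\asymp(1+z)w\leq C\psi.
\end{equation}
In particular, if $1+z$ changes by a bounded factor then so do $w$ and $\psi$. Finally let
\[
  f_0(z)=\erfc(\sqrt y)\quad(d=1),\qquad f_0(z)=\lambda\int_{1/m}^1e^{-zu}u^{b-2}\,du\quad(d\geq2).
\]

\begin{lemma}\label{profile}
(a) For all $m\geq2$ we have $f\leq Ce^{-y/2}\psi$, and for $k=1,2,3$ (with $z\neq\alpha$ if $k=3$),
\[
  |f^{(k)}|\leq C(1+z)^{1-k}e^{-y/2}w.
\]

(b) For all $m\geq2$ and $K\geq1$ we have $\psi\leq C(K)f$ on $\{y\leq K\}$. In particular $\psi(0)\leq C$.

(c) As $m\to\infty$, $\sup_{z\geq0}|f-f_0|/\psi\to0$.
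\end{lemma}

\begin{proof}
By \eqref{uniform} the prefactor in the definition of $F$ is $\asymp\lambda$. Hence for $z\leq\alpha$ and $k=1,2,3$,
\begin{align*}
  (-1)^kf^{(k)}(z)&\asymp\lambda\int_0^1e^{-zu}u^{\lambda+k-1}(1-u)^{-\nu}\,du\\
  &\asymp\lambda(1+z)^{-\lambda-k}\asymp\lambda(1+z)^{1-b-k},
\end{align*}
where the last step uses $(1+\alpha)^\nu\leq C$. In this range $y\leq b$. For $z\geq\alpha$, \eqref{Jdef} and the continuity of $f'$ give
\begin{equation}\label{outer}
  (-1)^kf^{(k)}(z)=\kappa z^{1-b-k}J_k(y),\qquad\kappa=\frac{\alpha^b|F'(\alpha)|}{J(\beta)}\asymp\lambda.
\end{equation}
With \eqref{Jbounds} this proves the derivative bounds in (a), and the bound on $f$ follows by integration. It also shows that $-f'\geq c(K)w$ for $y\leq2K$. Moreover $\int_{2Km}^\infty w\leq C(K)\int_{Km}^{2Km}w$, both sides being of order $\lambda m^{1-b}$. So for $y\leq K$ we have $\psi(z)\leq C(K)\int_z^{2Km}w\leq C(K)f(z)$, which is (b).

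For (c), first let $d=1$. On $[0,\alpha]$ we have $F=1+O(\lambda)$ and $y\leq\beta\to0$. Together with \eqref{Hlimit} this shows that $f-f_0\to0$ uniformly. Both functions are at most $Ce^{-y/2}$, by \eqref{Jbounds}. Since $\lambda\asymp m^{-1/2}$ we also have
\begin{equation}\label{psi1}
  \psi\geq c(1+y)^{-2}\qquad(d=1),
\end{equation}
and (c) follows.

For $d\geq2$ it suffices to show that $|f'-f_0'|/w\to0$ uniformly. Note that
\[
  -f_0'(z)=\lambda\int_{1/m}^1e^{-zu}u^{b-1}\,du=\lambda z^{-b}\int_y^ze^{-v}v^{b-1}\,dv\leq C\lambda(1+z)^{-b}.
\]
For $z\leq\alpha$,
\[
  -f'(z)=\frac{\lambda\,\Gamma(b)}{\Gamma(b+\nu)\Gamma(1-\nu)}\int_0^1e^{-zu}u^{b-1}\left(\frac u{1-u}\right)^\nu du,
\]
and $\int_0^1|(u/(1-u))^\nu-1|\,du\leq C\nu$. So $|f'-f_0'|\leq C\lambda(\nu+1/m)$ on $[0,\alpha]$. This is $o(w)$ there, because $\alpha\sim\log(1/\nu)=O(\log m)$. Taking $z=\alpha$ and recalling that $\alpha\to\infty$ and $\beta\to0$, we obtain $\alpha^b|F'(\alpha)|\sim\lambda\Gamma(b)$, and so $\kappa\sim\lambda$. For $z\geq\alpha$, by \eqref{outer},
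\[
  \frac{z^b(f_0'-f')}{\lambda}=\frac\kappa\lambda J(y)-\int_y^ze^{-v}v^{b-1}\,dv.
\]
By \eqref{Jlimit} the right side tends to 0 uniformly for bounded $y$, and its absolute value is always at most $Ce^{-y/2}$. Hence it is $o((1+y)^{-2})$ uniformly, as required.
\end{proof}

\subsection*{Barriers}
Put
\[
  e_\theta(z)=\frac{w(z)}{\sqrt{1+z}}+\theta\psi(z).
\]
We first show that this bounds the discretization error. Let $\Phi(x,s)=s^{-\mu}\phi(z)$, with $0\leq\mu\leq b+1$ and $\phi$ equal to $f$ or $\psi$. In both cases $\phi\leq C\psi$ and $|\phi^{(k)}|\leq C(1+z)^{1-k}w$ for $k=1,2,3$. As $|\partial_{x_i}z|\leq C\sqrt{z/s}$ and $\partial_{x_i}^2z=d/s$, the chain rule and \eqref{wpsi} give
\begin{equation}\label{derivs}
  |\partial_{x_i}^3\Phi|\leq Cs^{-\mu-3/2}\frac w{\sqrt{1+z}}\quad\text{a.e.},\qquad|\partial_s^2\Phi|\leq Cs^{-\mu-2}\psi.
\end{equation}
For $s\geq1$, moving $x$ by at most 1 and increasing $s$ by at most 1 changes $1+z$ by a bounded factor. So by Taylor's formula, for all $x$, all $s\geq1$ and all $\theta\in[1/m,1]$,
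\begin{equation}\label{taylor}
  \big|\Pi\Phi(x,s)-\Phi(x,s+\theta)-\mG_\theta\Phi(x,s)\big|\leq Cs^{-\mu-3/2}e_\theta(z).
\end{equation}

This error will be absorbed by $Z(x,s)=s^{-\lambda-1/4}\psi(z)$. We claim that
\begin{equation}\label{Zsuper}
  \mG_\theta Z\leq s^{-\lambda-5/4}\left(-\tfrac14e_\theta+C_1\theta f\right)\quad\text{for all }\theta\in[1/m,1].
\end{equation}
Indeed, $\mL\psi=-zw'-bw$ and $y\leq\theta z$, so \eqref{radial} and \eqref{wlog} give
\[
  s^{\lambda+5/4}\mG_\theta Z\leq-\frac{bw}{\sqrt{1+z}}+\theta Q,\qquad Q=\left(\lambda+\tfrac14\right)\psi-zw+\frac{2zw}{1+y}.
\]
Choose $K=K(d)\geq 1$ so large that $y\geq K$ implies
\[
  -\frac{zw'}w\geq b+\frac74\qquad\text{and}\qquad1-\frac2{1+y}\geq\frac{b+1/2}{b+3/4}.
\]
For $y\geq K$ the first inequality yields $zw\geq(b+\frac34)\psi$, and the second then yields $Q\leq(\lambda-b-\frac14)\psi\leq-\frac14\psi$. For $y\leq K$ we have $Q\leq C\psi\leq-\frac14\psi+C_1f$, by \eqref{wpsi} and Lemma \ref{profile}(b). This proves \eqref{Zsuper}.

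Given an integer $S$, define for $s\geq S$
\[
  a(s)=4C_1\big(S^{-1/4}-s^{-1/4}\big),\qquad U^\pm=(1\pm a)U\pm Z,
\]
and let
\[
  \Lambda_S=\{(x,t)\in\ZZ^d\times\ZZ:Sm\leq t<(S+1)m\}.
\]
Since $\psi(0)\leq C$,
\begin{equation}\label{atzero}
  |s^\lambda U^\pm(0,s)-1|\leq CS^{-1/4}\quad\text{for all }s\geq S.
\end{equation}

\begin{lemma}\label{compare}
There is $S_0=S_0(d)$ such that the following holds for all $S\geq S_0$, $m\geq2$ and $\rho>0$. If $V(x,t)\leq\rho U^+(x,t/m)$ on $\Lambda_S$, then this inequality holds for all $x\in\ZZ^d$ and $t\geq Sm$. The same is true of the inequality $V(x,t)\geq\rho U^-(x,t/m)$.
\end{lemma}

\begin{proof}
We may assume $4C_1S^{-1/4}\leq1/2$. Since $a'U=C_1s^{-\lambda-5/4}f$, \eqref{Zsuper} gives
\[
  \pm\mG_\theta U^\pm\leq\pm(1\pm a)\mG_\theta U-\tfrac14s^{-\lambda-5/4}e_\theta.
\]
Apply \eqref{taylor} to each of $U$, $s^{-1/4}U$ and $Z$. For $S_0$ large and $s\geq S$ we obtain
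\begin{equation}\label{onestep}
  \pm\big(\Pi U^\pm(x,s)-U^\pm(x,s+\theta)\big)\leq\pm(1\pm a)\mG_\theta U(x,s)-\tfrac18s^{-\lambda-5/4}e_\theta(z).
\end{equation}
By \eqref{hjb} it follows that $\Pi U^+(x,s)\leq U^+(x,s+\theta)$ for every $\theta\in[1/m,1]$. Taking $\theta=j/m$, the first assertion follows from \eqref{dpp} by induction on $t$.

For the second, let $x$ and $s'\geq S+1$ be given. Choose
\begin{equation}\label{rule}
  \theta=1\quad\text{if }b|x|^2<\alpha s',\qquad\theta=1/m\quad\text{otherwise},
\end{equation}
and put $s=s'-\theta$ and $z=b|x|^2/s$. By \eqref{hjb}, $\mG_\theta U(x,s)=0$ unless $\theta=1$ and $z>\alpha$. In that case $\mG_1U(x,s)=-(1-1/m)\partial_sU(x,s)$. Moreover $\partial_sU(x,\cdot)$ vanishes at the point $b|x|^2/\alpha\in[s,s+1]$, since $\mD f(\alpha)=0$. So by \eqref{derivs}, in all cases
\[
  |\mG_\theta U(x,s)|\leq Cs^{-\lambda-2}e_\theta(z).
\]
For $S_0$ large, \eqref{onestep} now gives $\Pi U^-(x,s'-\theta)\geq U^-(x,s')$. The induction proceeds as before, using $j=m\theta$ in \eqref{dpp}.
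\end{proof}

\subsection*{Starting the induction}
Let $p_j(x)=P_x(Y_j=0)$, $G_l=\sum_{j=0}^lp_j(0)$ and
\[
  \bar p_u(x)=\left(\frac b{\pi u}\right)^be^{-b|x|^2/u}.
\]
For $j\geq1$ with the parity of $x_1+\dots+x_d$, we use the standard estimates
\begin{equation}\label{lclt}
  |p_j(x)-2\bar p_j(x)|\leq Cj^{-b-1},\qquad p_j(x)\leq Cj^{-b}e^{-c|x|^2/j}.
\end{equation}
The first is the local central limit theorem \cite[Theorem 1.2.1]{La91}. The second follows from the first and Hoeffding's inequality \cite{Ho63}, on splitting the path at its midpoint. In particular $G_l\sim\pi^{-1}\log l$ for $d=2$, and $G_\infty<\infty$ for $d\geq3$. Define
\[
  \rho_m=1\quad(d=1),\qquad\rho_m=\frac{(b/\pi)^b}{\lambda G_m}\quad(d\geq2).
\]
By Theorem \ref{exponent}, $\rho_m$ converges to a limit $\rho_\infty$, equal to 1 for $d\leq2$ and to $(b/\pi)^b/((b-1)G_\infty)$ for $d\geq3$. For $d\geq3$, decomposing at the last visit to 0 gives $q(k)=G_\infty^{-1}\sum_{j\geq k}p_j(0)$. So in every dimension
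\begin{equation}\label{qasymp}
  q(k)\sim\rho_\infty k^{-\lambda_*}\quad\text{as }k\to\infty.
\end{equation}

\begin{lemma}\label{layer}
There is $C_2=C_2(d)$ such that for every integer $S\geq3$ and all $m\geq m_0(S,d)$,
\[
  |V(x,t)-\rho_mU(x,s)|\leq C_2S^{-1/2}s^{-\lambda}\psi(z)\quad\text{for all }(x,t)\in\Lambda_S,
\]
where $s=t/m$.
\end{lemma}

\begin{proof}
In this proof $o(1)$ refers to $m\to\infty$ with $S$ fixed, uniformly on $\Lambda_S$, while the constants in $O(\cdot)$ depend only on $d$. Note that $y=b|x|^2/t$. We first show that
\begin{equation}\label{sandwich}
  (1-o(1))\,h_{S,(S-1)m}(x)\leq V(x,t)\leq h_{S,(S+1)m}(x).
\end{equation}
The upper bound is contained in Lemma \ref{simple}. For the lower bound, move without pause until the first time $\sigma$ at which $\|Y_\sigma\|_1\leq S$. If $\sigma\leq(S-1)m$, then the remaining time lies in $[m,(S+1)m)$, so Lemma \ref{simple} gives
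\[
  V(x,t)\geq E_x\big[h_{S,m}(Y_\sigma);\ \sigma\leq(S-1)m\big].
\]
On the other hand, suppose $Y_j=0$ for some $j\in[S,(S-1)m]$. Then $\sigma\leq(S-1)m$. Also $j\geq\sigma+S$, because either $\sigma=0$ or $\|Y_\sigma\|_1=S$. Hence
\[
  h_{S,(S-1)m}(x)\leq E_x\big[h_{S,\infty}(Y_\sigma);\ \sigma\leq(S-1)m\big].
\]
Since $h_{S,m}/h_{S,\infty}\to1$ on the finite set $\{\|v\|_1\leq S\}$, \eqref{sandwich} follows.

Suppose $d=1$ and let $l=(S\pm1)m$. By the reflection principle and the central limit theorem, $h_{0,l}(x)-\erfc(|x|/\sqrt{2l})\to0$ uniformly in $x$. The same then holds for $h_{S,l}(x)=E_xh_{0,l-S}(Y_S)$. Also $h_{S,l}(x)\leq2e^{-x^2/2l}$, by reflection and Hoeffding's inequality. As $x^2/2l=yt/l$ and $t/l\geq1/2$, we get
\[
  h_{S,l}(x)=\erfc\big(\sqrt{yt/l}\big)+o(1)(1+y)^{-2}.
\]
Since $|t/l-1|\leq C/S$, the first term on the right is $f_0(z)+O(S^{-1}(1+y)^{-2})$. The lemma now follows from \eqref{sandwich}, \eqref{psi1}, Lemma \ref{profile}(a),(c) and $s^{-\lambda}=1+o(1)$.

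Suppose $d\geq2$. Counting the visits to 0 from the first one in $[S,l]$ onward shows that
\begin{equation}\label{visits}
  \frac1{G_l}\sum_{j=S}^lp_j(x)\leq h_{S,l}(x)\leq\frac1{G_m}\sum_{j=S}^{l+m}p_j(x).
\end{equation}
We thus need $\sum_{j=S}^lp_j(x)$ for $l=(S-1)m$ and $l=(S+2)m$. The geometric mean of the two bounds on $|p_j-2\bar p_j|$ provided by \eqref{lclt} is $Cj^{-b-1/2}e^{-c|x|^2/j}$. Also $|\partial_u\bar p_u(x)|\leq Cu^{-b-1}e^{-c|x|^2/u}$. So for $j$ of the right parity,
\[
  \left|p_j(x)-\int_j^{j+2}\bar p_u(x)\,du\right|\leq C\int_j^{j+2}u^{-b-1/2}e^{-c|x|^2/u}\,du.
\]
For such $j\in[S,l]$ the intervals $[j,j+2]$ tile an interval $[u_0,u_1]\subset[S,2t]$ with $|u_0-s|\leq1$ and $|u_1-t|\leq3m$. The errors add up to at most
\[
  C\int_S^{2t}u^{-b-1/2}e^{-c|x|^2/u}\,du\leq C(S+|x|^2)^{1/2-b}e^{-cy}.
\]
For $u\in[S,2t]$ we have $u\bar p_u(x)\leq C(S+|x|^2)^{1-b}e^{-cy}$. Replacing $[u_0,u_1]$ by $[s,t]$ therefore changes the integral of $\bar p_u(x)$ by at most $CS^{-1}(S+|x|^2)^{1-b}e^{-cy}$. As $S+|x|^2\asymp s(1+z)$, \eqref{wpsi} shows that both errors are $O(S^{-1/2}s^{1-b}\psi/\lambda)$. Finally, the substitution $u=s/v$ gives
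\[
  \int_s^t\bar p_u(x)\,du=\left(\frac b\pi\right)^bs^{1-b}\,\frac{f_0(z)}\lambda.
\]
Altogether, for both values of $l$,
\[
  \frac1{G_m}\sum_{j=S}^lp_j(x)=\rho_ms^{1-b}\big(f_0(z)+O(S^{-1/2}\psi(z))\big).
\]
Now $G_{(S-1)m}/G_m\to1$ and $s^{1-b}=s^{\nu-\lambda}=(1+o(1))s^{-\lambda}$. By Lemma \ref{profile}, $f_0=f+o(1)\psi$ and $f\leq C\psi$. So the lemma follows from \eqref{sandwich} and \eqref{visits}.
\end{proof}

\subsection*{Conclusion of the proof}
Fix $\ep>0$ and a large integer $S\geq S_0$. For all large $m$ we have $C_2S^{-1/2}\leq\rho_m(S+1)^{-1/4}$, so Lemma \ref{layer} gives $|V-\rho_mU|\leq\rho_mZ$ on $\Lambda_S$. Since $a\geq0$, this implies $\rho_mU^-\leq V\leq\rho_mU^+$ on $\Lambda_S$. By Lemma \ref{compare} these inequalities hold for all $t\geq Sm$. Hence by \eqref{atzero},
\[
  \left|\frac{V(0,n)}{\rho_m(m/n)^\lambda}-1\right|\leq CS^{-1/4}\quad\text{for all }n\geq Sm.
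\]
In view of \eqref{qasymp} and $\rho_m\to\rho_\infty$, we can fix $S$ so that, for all large $m$, the ratio in \eqref{ratio} is within $\ep$ of 1 for all $n\geq Sm$.

If $m\leq n<Sm$, then $k=\lfloor n/m\rfloor$ takes only finitely many values. By Lemma \ref{simple}, $h_{k,k+m-1}(0)\leq V(0,n)\leq q(k)$, and the left side tends to $q(k)>0$ as $m\to\infty$. Also $(m/n)^{\lambda-\lambda_*}\to1$ uniformly in this range. This proves \eqref{ratio}.

By \eqref{ratio} and \eqref{qasymp}, \eqref{twosided} holds for all $m$ beyond some $m_1(d)$. So it is enough to prove \eqref{twosided} for each fixed $m\geq2$, with constants that may depend on $m$. Let $S\geq S_0$ be large, depending on $m$. On $\Lambda_S$ the function $V$ has finite support and $U^+>0$, so $V\leq\rho U^+$ there for some $\rho$. By Lemma \ref{profile}(a),
\[
  U^-\leq s^{-\lambda}\psi\,\big(Ce^{-y/2}-s^{-1/4}\big).
\]
So a point of $\Lambda_S$ with $U^->0$ has $|x|\leq C\sqrt{mS\log S}$, and hence $\|x\|_1\leq S$ if $S$ is large. At these finitely many points $V(x,t)\geq h_{S,S+1}(x)>0$, by Lemma \ref{simple}. Thus $V\geq\rho'U^-$ on $\Lambda_S$ for some $\rho'>0$. Lemma \ref{compare} and \eqref{atzero} now give \eqref{twosided} for $n\geq Sm$. For the finitely many $n\in[m,Sm)$ we only need $V(0,n)>0$, which follows from Lemma \ref{simple}. This completes the proof of Theorem \ref{main}.

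\begin{remark}
Until fewer than $(S+1)m$ time steps remain, the lower bound uses only the rule \eqref{rule}. On arriving at $x$ with $t$ time steps left, the walker waits as long as permitted if $|x|^2<2\alpha t/(dm)$, and otherwise steps at once.
\end{remark}

\section{Proof of Corollary \ref{thresholds}}
For the displayed formulas in (i) and (ii), we may pass to a subsequence along which $m_n$ is either bounded or tends to $\infty$. In the first case both $\hP_n^*$ and the exponential tend to 0, by \eqref{twosided}. In the second case \eqref{ratio} gives
\[
  \hP_n^*=\exp\big(-\lambda_d(m_n)\log(n/m_n)\big)+o(1).
\]
By Theorem \ref{exponent},
\[
  \lambda_d(m_n)\log\frac n{m_n}=\begin{cases}(1+o(1))\,c_*m_n^{-1/2}\log n+o(1),&d=1,\\[2pt] (1+o(1))\,(\log n/\log m_n-1),&d=2.\end{cases}
\]
Since $\sup_{u\geq0}|e^{-(1+\delta)u}-e^{-u}|\to0$ as $\delta\to0$, the formulas follow, and with them the stated criteria.

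For $d\geq3$ we have $b-1<\lambda_d(m)<b$, so the first statement in (iii) is immediate from \eqref{twosided}. Also by \eqref{twosided}, $\hP_n^*\asymp(m_n/n)^{b-1}$ if and only if $(\lambda_d(m_n)-\lambda_*)\log(n/m_n)$ is bounded. Theorem \ref{exponent} gives $\lambda_d(m)-\lambda_*\asymp(m^{-1}\log m)^{b-1}$ for $m\geq2$, and the product of this with $\log m$ is bounded. The condition is therefore that $m_n/\log m_n$ be at least a positive constant times $(\log n)^{1/(b-1)}$, which is equivalent to the one stated.

\begin{thebibliography}{99}

\bibitem{Al13} K. S. Alexander, Controlled random walk with a target site, \emph{Electron. Commun. Probab.} \textbf{18} (2013), no. 43, 1--6.

\bibitem{AT10} S. N. Armstrong and M. Trokhimtchouk, Long-time asymptotics for fully nonlinear homogeneous parabolic equations, \emph{Calc. Var. Partial Differential Equations} \textbf{38} (2010), 521--540.

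\bibitem{AZ16} S. N. Armstrong and O. Zeitouni, Local asymptotics for controlled martingales, \emph{Ann. Appl. Probab.} \textbf{26} (2016), 1467--1494.

\bibitem{BS69} G. I. Barenblatt and G. I. Sivashinskii, Self-similar solutions of the second kind in nonlinear filtration, \emph{J. Appl. Math. Mech.} \textbf{33} (1969), 836--845.

\bibitem{GPZ14} O. Gurel-Gurevich, Y. Peres and O. Zeitouni, Localization for controlled random walks and martingales, \emph{Electron. Commun. Probab.} \textbf{19} (2014), no. 24, 1--8.

\bibitem{Ho63} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} \textbf{58} (1963), 13--30.

\bibitem{KPV91} S. Kamin, L. A. Peletier and J. L. V\'azquez, On the Barenblatt equation of elasto-plastic filtration, \emph{Indiana Univ. Math. J.} \textbf{40} (1991), 1333--1362.

\bibitem{La91} G. F. Lawler, \emph{Intersections of Random Walks}, Birkh\"auser, Boston, 1991.

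\bibitem{Mc85} J. M. McNamara, A regularity condition on the transition probability measure of a diffusion process, \emph{Stochastics} \textbf{15} (1985), 161--182.

\bibitem{PQR25} A. de Pablo, F. Quir\'os and J. D. Rossi, On the elasto-plastic filtration equation, arXiv:2512.09298 (2025).

\end{thebibliography}

\end{document}
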